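# What a sample is worth without its largest observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unknown number $m\le M$ of the largest values is missing from an i.i.d. sample, and about $n$ values remain, with $M=o(n)$. We ask for which $r$ the data can be turned into $r$ observations that are asymptotically indistinguishable, in total variation, from a complete sample, extremes included. The quantile density is assumed to be regularly varying, with extreme value index $\gamma$ and remainder bound $A$. For $\gamma\ne-1/2$ and $\limsup r/n<1$, this is possible uniformly over the model if and only if $r=o(n_*)$. The size $n_*$ is explicit; it changes form at $\gamma=-1/2$ and collapses at $\gamma=-1$. If $\gamma>-1/2$ and $\sqrt M A(M/n)\to0$, every limit law and asymptotic confidence statement for complete data therefore carries over, at the price of an arbitrarily small fraction of the sample. The construction also applies to multivariate or functional data whose shape stabilizes in Hellinger distance at the rate $A$. For $\gamma$ away from $-1$ it yields a rate-optimal estimator of $m$ that needs no choice of sample fraction. At $\gamma=-1/2$ a logarithmic gap remains in the condition on $r$.

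**Keywords and phrases:** Extreme value index, Le Cam deficiency, missing observations, truncation.

**Contents**

1. Introduction
2. Restoration of the sample and estimation of the number of missing extremes
3. Examples and consequences
4. Conclusion

Appendix A: Proof of Theorems

## 1. Introduction

Statistical inference about rare events usually starts from the max-domain of attraction condition. For i.i.d. observations $X_1,\dots,X_N$ with distribution function $F$, it requires that

$$\mathbb P\Big(\max_{i\le N}X_i\le b_N+a_Ny\Big)\to\exp\big(-(1+\gamma y)^{-1/\gamma}\big),\qquad 1+\gamma y>0, \tag{1.1}$$

for some $a_N>0$ and $b_N$. The real number $\gamma$ is the extreme value index. The methods built on (1.1) rely on the top order statistics, and these are sometimes the very data that get lost. In diamond mining, for example, the recovery process tends to miss the largest stones [18].

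We suppose that the $m$ largest observations are missing and that neither $m$ nor $N$ is known. It is convenient to write $N=m+n+1$, so that the observed values are

$$Y_0>Y_1>\dots>Y_n,\qquad Y_j=X_{N-m-j,N}.$$

Zou, Davis and Samorodnitsky [20] asked what can be done with such data. They, Xu et al. [19] and Beirlant et al. [3] constructed estimators of $\gamma>0$ and $m$. Our starting point is the observation in [3] that missing extremes act as a shift of the ranks, and that the shift can be read from the spacings. The related model of truncation at a fixed level is treated in [1, 4] for $\gamma>0$ and in [5] for $\gamma>-1/2$. Trimming a known number of extremes is studied in [6]. In these papers each quantity of interest needs its own corrected estimator and its own asymptotic theory.

Here the question is answered for all inference problems at once. We determine the size of the largest *complete* sample that can be manufactured from the data. Let $m\le M=o(n)$ and $p=M/n$. Assume that the quantile density is regularly varying with remainder bound $A$, as made precise in (2.1) and (2.2). Put

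$$n_*=\begin{cases}\dfrac1{p\,A(p)^2}, & \gamma>-1/2,\\[2mm] \dfrac1{p\,\{M^{-1/2}+A(p)\}^{1/|\gamma|}}, & \gamma<-1/2,\ \gamma\ne-1,\\[2mm] \dfrac1p, & \gamma=-1.\end{cases} \tag{1.2}$$

We prove that, for $\limsup r/n<1$, a complete sample of size $r$ can be produced with uniformly vanishing total variation error if and only if $r=o(n_*)$. Plain subsampling reaches only $r=o(1/p)$, the range in which a complete sample would contain no value from the missing region. Everything beyond this range requires new extremes with the right law.

The criterion is Le Cam's deficiency [13]. It is also the viewpoint of sampling correctors [7] and sample amplification [2]. The information carried by extreme order statistics in local parametric models is studied in [11]. For location families, it is known that the extremes are asymptotically sufficient when $\gamma<-1/2$ [12, 14], and that intermediate order statistics take over this role when $\gamma=-1/2$ [15]. These results anticipate a change at $-1/2$. They do not address an unknown number of missing values or a nonparametric tail, and they do not give (1.2).

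Section 2 presents the model, the restoration procedure and the theorems. Section 3 works out some consequences, and Section 4 concludes.

## 2. Restoration of the sample and estimation of the number of missing extremes

### 2.1. The model

Each observation may carry a mark $Z$ in a Polish space. The mark can be a covariate, or the direction of a random vector or function with norm $X$. The pairs $(X_i,Z_i)$ are i.i.d. with law $P$, and the $m$ pairs with the largest sizes $X_i$ are missing. A constant mark gives the univariate problem.

Let $\bar F=1-F$ and $q(u)=F^{-1}(1-u)$, and let $\kappa_u$ be the law of $Z$ given $X=q(u)$. We write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance.

Fix $\gamma\in\mathbb R$, $u_0\in(0,1)$ and a positive nondecreasing function $A$ with $A(0+)=0$ and $A(2u)\le C_AA(u)$. The class $\mathcal P=\mathcal P(\gamma,A)$ consists of the laws $P$ for which $F$ is continuous, $q$ is locally absolutely continuous on $(0,u_0]$ with

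$$-q'(u)=u^{-1-\gamma}e^{\ell(u)}, \tag{2.1}$$

and

$$|\ell(u)-\ell(v)|\le A(v),\qquad H(\kappa_u,\kappa_v)\le A(v)\qquad\text{for } v/2\le u\le v\le u_0. \tag{2.2}$$

Nothing else is assumed about the body of the distribution or about the marks. By the uniform convergence theorem, every continuous $F$ with a regularly varying quantile density satisfies the condition on $\ell$ for some $A$ and $u_0$. This includes the laws that satisfy von Mises' condition [8, Section 1.1].

Let $P_{n,m}$ be the law of the observed pairs. The quantity of interest is

$$D_n(r,M)=\inf_T\ \sup_{P\in\mathcal P,\ 0\le m\le M}\ \|TP_{n,m}-P^{\otimes r}\|_{TV},$$

where $T$ ranges over all randomized maps from the data to $r$ pairs.

### 2.2. The restoration procedure

Given $Y_0=t$, the other $n$ observed pairs are, in random order, i.i.d. from $P(\cdot\mid X<t)$, whatever the value of $m$. Suppose that each of them is replaced, with probability $\bar F(t)$, by a draw from $P(\cdot\mid X>t)$. The result is an exact sample from $P$. So we need not recover $m$. We need the law above $Y_0$ and the scaled odds

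$$\Lambda=n\bar F(Y_0)/F(Y_0),$$

and $\Lambda$ can sometimes be estimated more accurately than $m$.

The procedure uses a constant $\tau\in(0,1)$ and an integer $L\ge1$. Its guarantees require

$$\tau<|1+\gamma|<1/\tau. \tag{2.3}$$

For instance, $\tau=1/4$ covers $-3/4<\gamma<3$.

**Step 1: the order of magnitude of $m$.** Let

$$R_j=1+\log_2\frac{Y_j-Y_{2j}}{Y_{2j}-Y_{4j}},$$

which is one plus the estimator of Pickands [16]. For large $j=o(n)$, it is near $0$ if $j\ll m$ and near $1+\gamma$ if $j\gg m$. Let $J$ be the smallest power of two $j\le n/8$ such that $|R_i|>\tau$ for all powers of two $i\in[j,\max(j,\log n)]$.

**Step 2: the rank shift.** Put $I_i(a,\delta)=\int_{2^{i-1}}^{2^i}(\delta+v)^{-a}dv$ and solve

$$Y_{2^{i-1}J}-Y_{2^iJ}=b\,I_i(a,\delta),\qquad i=1,2,3, \tag{2.4}$$

for $b>0$, $a\ne0$ and $0<\delta\le10/\tau^2$. By Lemma 5 there is at most one solution. Set $\tilde\lambda=\lceil J\delta\rceil$. If $J$ or the solution does not exist, set $\tilde\lambda=1$.

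**Step 3: the law above $Y_0$.** Let $K=L\tilde\lambda$ and $W_i=Y_{iK-\tilde\lambda}$ for $i=1,2,4$. With $h_\gamma(v)=\int_1^vs^{-1-\gamma}ds$, define

$$\hat\gamma=\log_2\frac{W_1-W_2}{W_2-W_4},\qquad \hat B=\frac{W_1-W_2}{h_{\hat\gamma}(2)},$$

$$\hat\sigma=\hat B+\hat\gamma(Y_0-W_1),\qquad \hat\lambda=K(\hat\sigma/\hat B)^{-1/\hat\gamma},\qquad \hat m=\hat\lambda-1.$$

The case $\hat\gamma=0$ is read by continuity. Set $\hat\lambda=0$ if $4K>n$ or $\hat\sigma\le0$. The formula for $\hat\lambda$ is a peaks-over-threshold extrapolation, similar to the estimator of the truncation odds in [5].

**Step 4: replacement.** Discard the pair of size $Y_0$ and permute the other $n$ pairs at random. Call the first $r$ the *draft* and the rest the *reserve*. Replace each draft pair independently with probability $\hat\pi=\hat\lambda/(n+\hat\lambda)$.

The size of a new pair is $Y_0$ plus an independent draw from $G_{\hat\gamma,\hat\sigma}$, where $G_{\gamma,\sigma}$ is the generalized Pareto law with tail $(1+\gamma x/\sigma)_+^{-1/\gamma}$. Its mark is that of the largest reserve pair not yet used, or an arbitrary fixed mark if none is left. The resulting $r$ pairs form the *restored sample*.

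Giving an observed shape a larger size is the lifting idea of [10]. In Step 4 each shape is used once and its donor is kept out of the output, so the law of the marks never has to be estimated.

### 2.3. Asymptotic results

Throughout, $n\to\infty$, and $M$ and $r$ are integer sequences with

$$1\le M=o(n),\qquad 1\le r\le(1-\eta)n$$

for some fixed $\eta>0$. Recall that $p=M/n$, and define

$$\varepsilon(x)=x^{-1/2}+A(x/n),\qquad \Psi(d)=\begin{cases}d^2,&\gamma>-1/2,\\ d^2\log(e+1/d),&\gamma=-1/2,\\ d^{1/|\gamma|},&\gamma<-1/2.\end{cases}$$

All proofs are in Appendix A.

**Theorem 1.** *If $\gamma\ne-1/2$, then, with $n_*$ as in (1.2),*

$$D_n(r,M)\to0\quad\Longleftrightarrow\quad r/n_*\to0.$$

*If $\gamma=-1/2$, then $rpA(p)^2\to0$ is necessary for $D_n(r,M)\to0$, and $rp\Psi(\varepsilon(M))\to0$ is sufficient.*

The necessity holds although $T$ may use $\gamma$, $A$ and $M$, and it holds already for constant marks. At $\gamma=-1/2$ the sufficient condition is met when $r\log n=o(\min\{n,1/(pA(p)^2)\})$, so the gap is at most logarithmic.

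The three cases of (1.2) have different causes.

- For $\gamma>-1/2$, the only obstacle is the deviation of the unseen tail from the generalized Pareto shape.
- For $\gamma<-1/2$, the missing values held most of the information on the endpoint. A relative error $d$ in the distance from $Y_0$ to the endpoint misplaces a mass of order $pd^{1/|\gamma|}$.
- For $\gamma=-1$, a uniform tail without its top looks like a uniform tail with an earlier endpoint. Nothing then improves on subsampling.

For $\gamma\neq-1$ the procedure of Section 2.2 attains these limits.

**Theorem 2.** *Assume (2.3) and one of the following conditions:*

*(a) $L=1$ and $rp\Psi(\varepsilon(M))\to0$;*

*(b) $\gamma>-1/2$, $L\to\infty$ and $\sqrt{LM}\,A(LM/n)=O(1)$.*

*Then the total variation distance between the law of the restored sample and $P^{\otimes r}$ tends to zero, uniformly over $P\in\mathcal P$ and $0\le m\le M$.*

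For $\gamma\ne-1/2$, part (a) covers every attainable $r=o(n)$, with a procedure that depends only on $\tau$ and $r$. Part (b) covers $r$ proportional to $n$. A sequence $L$ as in (b) exists exactly when $\sqrt MA(M/n)\to0$, and then every sufficiently slow sequence works.

The same construction counts the missing values.

**Theorem 3.** *In (a) and (b), assume (2.3) and let $P\in\mathcal P$ and $m\le M$ vary arbitrarily with $n$.*

*(a) If $L=1$, then*

$$\hat m-m=O_p\Big(\sqrt{m+1}+(m+1)A\big(\tfrac{m+1}n\big)\Big).$$

*In particular, $\hat m/m\to1$ in probability whenever $m\to\infty$.*

*(b) Under condition (b) of Theorem 2, $\hat\lambda-\Lambda=o_p(\sqrt{m+1})$. Hence $\hat m+1\to_d\Gamma(m+1,1)$ for fixed $m$, and $(\hat m-m)/\sqrt m\to_d\mathcal N(0,1)$ if $m\to\infty$.*

*(c) For any $\gamma\in\mathbb R$, no estimator of $m$ has error $o_p(\sqrt M+MA(p))$ uniformly over $P\in\mathcal P$ and $m\le M$. If $\gamma=-1$, no estimator has error $o_p(M)$ uniformly.*

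When $P$ is known, $\Lambda$ is sufficient for $m$ and $\Lambda-1$ is unbiased. Part (b) says that $\hat m$ matches this oracle estimator to first order. A Gamma limit was found for $\gamma>0$ in [3, Theorem 1]. The shape here is $m+1$ because $Y_0$ has rank $m+1$ from the top.

### 2.4. Missing extremes below the largest observation, and truncation

Suppose that $m$ observations are deleted, in any manner, from the top $m+k_0$, where $m$ is nonrandom and $k_0$ is known. As in [3, Section 2.3], discarding the $k_0$ largest remaining observations leads back to our model, with $m+k_0$ missing values. Theorem 2 then applies whenever $m+k_0\le M$.

Theorem 2 also holds for $n+1$ i.i.d. draws from $P(\cdot\mid X<t_n)$ with $n\bar F(t_n)\le M$. Its proof uses only the conditional law of the data given $Y_0$ and the tightness of $1/\Lambda$ and $\Lambda/M$, and the truncation model shares these properties.

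## 3. Examples and consequences

### 3.1. The effective sample size

Let $A(u)=Cu^\beta$ and $M\asymp n^\theta$ with $0\le\theta<1$. Then $\min(n,n_*)$ is of order $n^\rho$, with $\rho$ as follows.

| Extreme value index | $\rho$ |
|---|---|
| $\gamma>-1/2$ | $\min\{1,(1+2\beta)(1-\theta)\}$ |
| $\gamma<-1/2$, $\gamma\ne-1$ | $1-\theta+\min\{\theta/2,\beta(1-\theta)\}/\lvert\gamma\rvert$ |
| $\gamma=-1$ | $1-\theta$ |

The Fréchet distribution has $\beta=1$. For its class, losing $o(n^{2/3})$ extremes costs an arbitrarily small fraction of the sample. After losing $n^{3/4}$ extremes, one can still produce complete samples of any size $o(n^{3/4})$, whereas subsampling gives $o(n^{1/4})$.

Slow convergence is covered too. The lognormal law satisfies (2.2) with $\gamma=0$ and $A(u)=C\{\log(1/u)\}^{-1/2}$ near zero, so Theorem 2(b) applies when $M=o(\log n)$.

### 3.2. Transfer of complete-data methods

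Applying a map cannot increase total variation distance. This gives the following.

**Corollary 4.** *Under the conditions of Theorem 2, let $S_r$ be any sequence of possibly randomized statistics of $r$ pairs. The laws of $S_r$ on the restored sample and on a complete sample differ by $o(1)$ in total variation, uniformly over $P\in\mathcal P$, $m\le M$ and the choice of $S_r$.*

Limit laws, asymptotic levels, coverage probabilities and risks for uniformly bounded losses are thus preserved. The limit theorems for the Hill, moment and maximum likelihood estimators and for extreme quantiles [8, Chapters 3 and 4] hold for the restored sample under their usual conditions. No relation is needed between $m$ and the number $k$ of top data that these estimators use. The same is true of data-driven choices of $k$, bootstrap methods and bias-reduced estimators. It is also true of estimators of second-order parameters, whose construction with missing extremes is described in [3] as difficult.

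### 3.3. Multivariate and functional extremes

For a random element $V$ of a separable Banach space, take $X=\|V\|$ and $Z=V/\|V\|$. Suppose that $\kappa_u$ has density $1+O(u^\beta)$, uniformly, with respect to some probability measure $\nu$. The condition on the marks in (2.2) then holds with $A(u)=Cu^\beta$. Multivariate Student laws are an example.

Corollary 4 now applies to estimators of the spectral measure and of failure probabilities. The size $n_*$ depends neither on the dimension nor on $\nu$. Since $\nu$ is arbitrary, $P$ cannot in general be estimated in total variation, and yet it can be sampled.

## 4. Conclusion

For regularly varying quantile densities with $\gamma\ne-1/2$, we have determined how large a complete sample, below the observed size, can be recovered from data without their largest values. The restored sample behaves like a new sample from $P$. It does not reproduce the particular values that were lost. Within the range of Theorem 2, one correction of the data replaces the separate correction of each method.

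The results are asymptotic, and the finite-sample behaviour of the procedure has not been studied. The exact threshold at $\gamma=-1/2$ remains open.

## Appendix A: Proof of Theorems

Uniform statements are proved along arbitrary sequences of laws and parameters. We pass to subsequences freely, so that a sequence may be assumed either bounded or divergent. The letters $c$ and $C$ denote positive constants, and $\gamma_\pm=\max(\pm\gamma,0)$.

We use that $\|\cdot\|_{TV}\le H$, that $H^2$ is subadditive over products, and that

$$\|\mu^{\otimes r}-\nu^{\otimes r}\|_{TV}\ge1-\{1-H^2(\mu,\nu)/2\}^r. \tag{A.1}$$

Iterating (2.2) gives, for $u\le v\le u_0$,

$$\max\{|\ell(u)-\ell(v)|,\ H(\kappa_u,\kappa_v)\}\le A(v)\{1+\log_2(v/u)\}. \tag{A.2}$$

Since $\bar F(Y_0)$ has the $\mathrm{Beta}(m+1,n+1)$ law,

$$\Lambda=_dn\Gamma_{m+1}/\Gamma'_{n+1}, \tag{A.3}$$

with independent standard Gamma variables of the indicated shapes. Hence $\Lambda=m+1+O_p(\sqrt{m+1})$ and $(m+1)/\Lambda=O_p(1)$. Moreover, $\Lambda$ converges to $\Gamma_{m+1}$ for fixed $m$, and $(\Lambda-m)/\sqrt m$ converges to $\mathcal N(0,1)$ if $m\to\infty$ with $m=o(n)$. By Stirling's formula the densities converge locally uniformly, so by Scheffé's lemma both limits hold in total variation.

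### A.1. The estimators

In this subsection we condition on $Y_0=t=t_n$ and assume (2.3). Write

$$\pi=\bar F(t),\qquad \lambda=\frac{n\pi}{1-\pi},\qquad \sigma=\pi^{-\gamma}e^{\ell(\pi)},$$

and suppose that $\liminf\lambda>0$ and $\lambda=o(n)$. Then

$$Y_j=q\Big(\frac{\lambda+T_j}{n+\lambda}\Big),\qquad 0\le j\le n, \tag{A.4}$$

where $T_0=0$ and $T_1/n<\dots<T_n/n$ are uniform order statistics. Represent these by normalized sums of exponential variables. Kolmogorov's inequality and the strong law of large numbers give, for $1\le k\le n$ and $i_n\to\infty$,

$$\max_{j\le k}|T_j-j|=O_p(\sqrt k),\qquad \max_{j\ge i_n}|T_j/j-1|=o_p(1). \tag{A.5}$$

**Lemma 5.** *The map $\Phi(b,a,\delta)=(bI_i(a,\delta))_{i=1,2,3}$ is a diffeomorphism from $\{b>0,\ a\ne0,\ \delta>0\}$ onto an open set.*

*Proof.* Suppose that $\Phi(b,a,\delta)=\Phi(b',a',\delta')$. Then $b(\delta+v)^{-a}$ and $b'(\delta'+v)^{-a'}$ agree at an interior point of each of the three intervals. Rolle's theorem, applied to their log-ratio, shows that the affine function $a(\delta'+v)-a'(\delta+v)$ has two zeros. Hence $a=a'$. As $a\ne0$, also $\delta=\delta'$, and then $b=b'$.

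If $(x_1,x_2,x_3)$ lies in the kernel of the derivative, then $x_1-bx_2\log(\delta+v)-abx_3/(\delta+v)$ likewise has three zeros. So $x_2(\delta+v)-ax_3$ has two zeros, which forces $x_2=x_3=0$ and then $x_1=0$. The inverse function theorem completes the proof. □

**Lemma 6.** *We have $\tilde\lambda-\lambda=O_p(\lambda\varepsilon(\lambda))$. Both $\tilde\lambda/\lambda$ and $\lambda/\tilde\lambda$ are $O_p(1)$.*

*Proof.* Put

$$\omega_j=\max_{j\le k\le8j}|T_k/k-1|+A\Big(\frac{\lambda+j}n\Big),\qquad b_j=\Big(\frac{n+\lambda}j\Big)^\gamma\exp\ell\Big(\frac{\lambda+j}{n+\lambda}\Big).$$

Integrate (2.1) between the levels in (A.4), substituting $u=(\lambda+jv)/(n+\lambda)$. By (A.2), whenever $\omega_j$ is small enough,

$$Y_{2^{i-1}j}-Y_{2^ij}=b_jI_i(1+\gamma,\lambda/j)\{1+O(\omega_j)\},\qquad i=1,2,3. \tag{A.6}$$

The constant does not depend on $\lambda/j$, because $(\delta+v)^{-1-\gamma}$ varies over $v\in[1/2,9]$ by a factor that is bounded uniformly in $\delta\ge0$.

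It follows that $R_j=\varphi(\lambda/j)+O(\omega_j)$, where

$$\varphi(\delta)=\log_2\frac{2I_1(1+\gamma,\delta)}{I_2(1+\gamma,\delta)}.$$

This function is continuous, $\varphi(0)=1+\gamma$, and

$$|\varphi(\delta)|\le|1+\gamma|\log_2\frac{\delta+4}{\delta+1}\le\frac{4.4}{\tau\delta}.$$

Thus $|\varphi|\le0.88\tau$ on $[\delta_1,\infty)$, where $\delta_1=5/\tau^2$. Also $\min_{[0,\delta_0]}|\varphi|>\tau$ for some $\delta_0\in(0,1)$.

By (A.5), $\omega_j=o_p(1)$ uniformly over any range $i_n\le j\le k_n$ with $i_n\to\infty$ and $k_n=o(n)$. Therefore $\mathbb P(J\le j_n)\to1$ for every sequence of powers of two with $j_n\to\infty$ and $\lambda/\delta_0\le j_n=o(n)$.

If $\lambda$ is bounded, $j_n$ may grow arbitrarily slowly. Hence $J=O_p(1)$ and $1\le\tilde\lambda=O_p(1)$, which proves the lemma in this case.

Now let $\lambda\to\infty$. Then $J\le2\lambda/\delta_0$ with probability tending to one. Let $i_n$ be the largest power of two not exceeding $\min(\log n,\lambda/\delta_1)$. If $J\le\lambda/\delta_1$, then $i=\max(J,i_n)$ lies in $[i_n,\lambda/\delta_1]$, and $|R_i|>\tau$ by the definition of $J$. On this range, however, $|R_i|\le0.88\tau+o_p(1)$ uniformly. So $\lambda/J\in[\delta_0/2,\delta_1]$ with probability tending to one.

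By (A.5), $\omega_J=O_p(\varepsilon(\lambda))$, and $\varepsilon(\lambda)\to0$. By (A.6), the vector of left-hand sides of (2.4), divided by $b_J$, is within $O_p(\varepsilon(\lambda))$ of $\Phi(1,1+\gamma,\lambda/J)$. This point lies in a fixed compact subset of the range of $\Phi$, near which $\Phi^{-1}$ has a bounded derivative. Hence, with probability tending to one, (2.4) has a solution, and $\delta=\lambda/J+O_p(\varepsilon(\lambda))\le2\delta_1$. Multiplying by $J$ gives the result. □

**Lemma 7.** *Let $d=L^{\gamma_-}(1+\log L)^2\varepsilon(L\lambda)$. If $d\to0$, then $\hat\gamma-\gamma$, $\hat\sigma/\sigma-1$ and $\hat\lambda/\lambda-1$ are $O_p(d)$.*

*Proof.* Write $\varepsilon_L=\varepsilon(L\lambda)$. The assumption implies $L\lambda\to\infty$, $L\lambda=o(n)$ and $\varepsilon_L(1+\log L)\to0$. Let $u=K/(n+\lambda)$, $B=u^{-\gamma}e^{\ell(u)}$ and

$$g(v)=\frac{q(u)-q(uv)}B=\int_1^vs^{-1-\gamma}e^{\ell(us)-\ell(u)}ds.$$

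By Lemma 6 and (A.2), $|\ell(us)-\ell(u)|\le O_p(\varepsilon_L)(1+|\log s|)$ uniformly in $0<s\le5$.

By (A.4), (A.5) and Lemma 6, $W_i=q(uv_i)$ with

$$v_i=\frac{\lambda+T_{iK-\tilde\lambda}}K=i+O_p\big(\varepsilon(\lambda)/L+(L\lambda)^{-1/2}\big)=i+O_p(\varepsilon_L).$$

So $W_i=q(u)-B\{h_\gamma(i)+O_p(\varepsilon_L)\}$. Consequently $\hat\gamma-\gamma$, $\hat B/B-1$ and $\{q(u)-W_1\}/B$ are all $O_p(\varepsilon_L)$.

Next, $Y_0=q(uv_0)$ with $v_0=\lambda/K\le v_1$, and both $Lv_0$ and its reciprocal are $O_p(1)$. Define the continuous increasing function

$$\hat g(v)=\{q(u)-W_1+\hat Bh_{\hat\gamma}(v)\}/B.$$

If $\hat g(\hat v)=g(v_0)$ for some $\hat v>0$, then Step 3 gives $\hat\sigma=\hat B\hat v^{-\hat\gamma}$ and $\hat\lambda=K\hat v$.

Uniformly over $|\log(v/v_0)|\le1$,

$$|\hat g(v)-h_\gamma(v)|\le O_p(\varepsilon_L)\Big(1+\Big|\int_1^vs^{-1-\gamma}(1+|\log s|)\,ds\Big|\Big).$$

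The right-hand side is $O_p(\varepsilon_LL^{\gamma_+}(1+\log L)^2)=O_p(dL^\gamma)$. The same bound holds for $|g(v_0)-h_\gamma(v_0)|$.

For $|x|\le1$, the difference $h_\gamma(v_0e^x)-h_\gamma(v_0)$ has the sign of $x$ and absolute value at least $e^{-|\gamma|}v_0^{-\gamma}|x|$. Here $v_0^{-\gamma}$ is of exact order $L^\gamma$ in probability. By the intermediate value theorem, $\hat v$ exists with probability tending to one, and $\log(\hat v/v_0)=O_p(d)$. This proves the claim for $\hat\lambda$. The claim for $\hat\sigma$ follows from $\sigma=Bv_0^{-\gamma}e^{\ell(uv_0)-\ell(u)}$. □

### A.2. Two Hellinger bounds

Let $F^\pi$ be the law of $X-q(\pi)$ given $X>q(\pi)$, and again put $\sigma=\pi^{-\gamma}e^{\ell(\pi)}$. Bounds of the following kind are classical under related conditions [9]. We prove the versions needed here.

**Lemma 8.** *(i) Uniformly over $\mathcal P$ as $\pi\to0$, there is $\sigma_*=\sigma\{1+O(A(\pi))\}$ with $H(F^\pi,G_{\gamma,\sigma_*})=O(A(\pi))$.*

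*(ii) As $(\gamma',\sigma')\to(\gamma,1)$,*

$$H^2(G_{\gamma',\sigma'},G_{\gamma,1})=O\big(\Psi(|\gamma'-\gamma|+|\sigma'-1|)\big).$$

*Proof.* (i) Put $\vartheta=A(\pi)$. With $U$ uniform on $(0,1)$, $F^\pi$ is the law of $\sigma_*x(U)$, where

$$x(v)=\int_v^1s^{-1-\gamma}e^{\psi(s)}ds,\qquad \psi(s)=\ell(\pi s)-\ell(\pi)+\log(\sigma/\sigma_*).$$

For $\gamma\ge0$ take $\sigma_*=\sigma$. For $\gamma<0$ choose $\sigma_*$ so that $x(0)=1/|\gamma|$. By (A.2),

$$\sigma_*/\sigma=|\gamma|\int_0^1s^{|\gamma|-1}e^{\ell(\pi s)-\ell(\pi)}ds=1+O(\vartheta).$$

In both cases $|\psi(s)|\le C\vartheta(1+|\log s|)$.

Let $w=w(v)$ be the mass of $G_{\gamma,1}$ above $x(v)$. Then

$$w^{-\gamma}-v^{-\gamma}=\begin{cases}\gamma\int_v^1s^{-1-\gamma}(e^{\psi(s)}-1)\,ds,&\gamma>0,\\[1mm] |\gamma|\int_0^vs^{-1-\gamma}(e^{\psi(s)}-1)\,ds,&\gamma<0,\end{cases}$$

and $\log(v/w)=\int_v^1s^{-1}(e^{\psi(s)}-1)\,ds$ for $\gamma=0$. We have $|e^{\psi(s)}-1|\le C\vartheta(1+|\log s|)s^{-C\vartheta}$, and $v^{-C\vartheta}$ is bounded for $v\ge\vartheta^2$. In each case, therefore,

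$$|\log(w/v)|\le C\vartheta(1+|\log v|)^2,\qquad \vartheta^2\le v\le1.$$

At the point $x(v)$, the density of $x(U)$ is $v^{1+\gamma}e^{-\psi(v)}$ and that of $G_{\gamma,1}$ is $w^{1+\gamma}$. Their log-ratio is $O(\vartheta(1+|\log v|)^2)$, which is uniformly small on $[\vartheta^2,1]$. Splitting the Hellinger integral at $x(\vartheta^2)$ gives

$$H^2\le C\vartheta^2\int_0^1(1+|\log v|)^4dv+\vartheta^2+w(\vartheta^2)=O(\vartheta^2).$$

(ii) Let $\gamma>-1/2$. At each $x>0$, the square root of the density is absolutely continuous along the segment from $(\gamma,1)$ to $(\gamma',\sigma')$, since it vanishes at a finite endpoint like a positive power. The Fisher information of the generalized Pareto family is finite and continuous on $\{\gamma>-1/2,\ \sigma>0\}$ [17]. The Cauchy–Schwarz inequality along the segment gives the claim.

Let $\gamma\le-1/2$. The density is $\alpha x_*^{-\alpha}(x_*-x)^{\alpha-1}$ on $(0,x_*)$, where $\alpha=1/|\gamma|$ and $x_*=\sigma/|\gamma|$ are smooth functions of the parameters. Changing $\alpha$ to $\alpha'$ at a fixed endpoint gives

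$$H^2=2-\frac{4\sqrt{\alpha\alpha'}}{\alpha+\alpha'}=O((\alpha-\alpha')^2).$$

Now move the endpoint by $s>0$ at the fixed value $\alpha\le2$. The normalizing constant contributes $O(s^2)$. After scaling the distance to the endpoint by $s$, the rest is at most

$$Cs^\alpha\Big(1+\int_0^{C/s}\big\{(y+1)^{(\alpha-1)/2}-y^{(\alpha-1)/2}\big\}^2dy\Big).$$

The integrand is integrable at zero and is $O(y^{\alpha-3})$ at infinity. The expression is therefore $O(\Psi(s))$. □

### A.3. Upper bounds

*Proof of Theorem 2.* By (A.3), the probability that $\Lambda\notin[c,M/c]$ tends to zero as $c\downarrow0$, uniformly in $n$ and $m\le M$. By convexity of total variation, it suffices to prove the result conditionally on $Y_0=t$, along any sequence with $\lambda\in[c,M/c]$.

Let $d$ be as in Lemma 7. We first check that

$$r\pi\Psi(d)\to0. \tag{A.7}$$

Under (a), $d=\varepsilon(\lambda)$. The function $x\Psi(\varepsilon(x))$ is comparable to $x\Psi(x^{-1/2})+x\Psi(A(x/n))$. The latter is nondecreasing and grows by a bounded factor when $x$ doubles. Hence $\pi\Psi(d)\le Cp\Psi(\varepsilon(M))$, which gives (A.7). Under (b),

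$$\lambda d^2\le CL^{2\gamma_--1}(1+\log L)^4\{1+LM\,A(LM/n)^2\}\to0, \tag{A.8}$$

and (A.7) follows because $r\pi\le\lambda$. In both cases $d$ is bounded, so $A(\pi)^2\le d^2\le C\Psi(d)$.

Suppose first that (a) holds and $\lambda$ is bounded. Then (A.7) gives $r=o(n)$, and $\hat\lambda\le\tilde\lambda=O_p(1)$. With probability tending to one, no pair is replaced. The law of the draft is within $r\pi\to0$ of $P^{\otimes r}$, which settles this case.

In all other cases $d\to0$. We compare four samples.

- $\mathcal S_1$ is the restored sample.
- $\mathcal S_2$ is built in the same way, with $\pi$ and $F^\pi$ in place of $\hat\pi$ and $G_{\hat\gamma,\hat\sigma}$.
- $\mathcal S_3$ is like $\mathcal S_2$, but the new pairs receive independent marks from $\kappa_\pi$.
- $\mathcal S_4$ is like $\mathcal S_3$, but a new pair of size $q(u)$ receives its mark from $\kappa_u$.

The law of $\mathcal S_4$ is exactly $P^{\otimes r}$.

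*From $\mathcal S_1$ to $\mathcal S_2$.* Given the permuted data, both samples are the same function of $r$ i.i.d. instructions. An instruction is either "keep" or the excess of a new size over $t$. By Lemmas 7 and 8, the squared Hellinger distance between the two laws of one instruction is at most

$$C\big\{(\hat\pi-\pi)^2/\pi+\pi H^2(G_{\hat\gamma,\hat\sigma},F^\pi)\big\}=O_p(\pi\Psi(d)).$$

By (A.7), the conditional total variation distance tends to zero in probability. Since it is bounded, its mean tends to zero too.

*From $\mathcal S_2$ to $\mathcal S_3$.* The instructions are now independent of the data. The number $R$ of replacements has mean $r\pi\le\lambda$. For fixed $C_1>1$, the number of reserve pairs with $\bar F(X)\le C_1\pi$ is binomial with mean at least $\eta(C_1-1)\lambda$. As $\lambda\ge c$, the inequalities of Markov and Chebyshev show that this number is at least $R$, except on an event whose probability is arbitrarily small when $C_1$ is large.

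Outside that event, condition on the draft, the instructions and the sizes in the reserve. The donated marks are then independent, with laws $\kappa_u$ for levels $u\in[\pi,C_1\pi]$. By (A.2), their joint law has squared Hellinger distance from $\kappa_\pi^{\otimes R}$ at most

$$R\,A(C_1\pi)^2(1+\log_2C_1)^2=O_p(r\pi A(\pi)^2)=o_p(1).$$

*From $\mathcal S_3$ to $\mathcal S_4$.* Both samples are i.i.d. By (A.2), their squared Hellinger distance is at most

$$r\int_0^\pi H^2(\kappa_u,\kappa_\pi)\,du=O(r\pi A(\pi)^2)\to0.$$

The triangle inequality completes the proof. □

*Proof of Theorem 3(a) and (b).* By (A.3), we may condition on $\Lambda=\lambda$ with $\lambda/(m+1)$ bounded away from zero and infinity. If $L=1$, then $\hat\lambda=\tilde\lambda$ whenever $4\tilde\lambda\le n$. Lemma 6 and $\Lambda=m+1+O_p(\sqrt{m+1})$ give (a). Under (b), Lemma 7 and (A.8) give $\hat\lambda-\lambda=O_p(\lambda d)=o_p(\sqrt\lambda)$. The limit laws are those stated after (A.3). □

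*Proof of Theorem 1, sufficiency.* For $\gamma\le-1/2$ with $\gamma\ne-1$, apply Theorem 2(a).

For $\gamma=-1$, output $r$ observed pairs sampled without replacement. A random ordered $r$-subset of all $N$ pairs has law $P^{\otimes r}$. It avoids the missing pairs with probability at least $1-rp$, and conditionally on doing so it has the law of our output. Hence $D_n(r,M)\le rp$.

For $\gamma>-1/2$, we may assume that $r/n$ converges. If the limit is zero, Theorem 2(a) applies, because $rp\,\varepsilon(M)^2\le2r/n+2r/n_*$. Otherwise $MA(p)^2\to0$. Since $A(Lp)\le C_A^{1+\log_2L}A(p)$, Theorem 2(b) applies when $L\to\infty$ slowly enough. □

### A.4. Lower bounds

All laws below have constant marks. Let $P_0$ have upper quantile function $q_0(u)=-h_\gamma(u)$ if $\gamma\ge0$, and $q_0(u)=-u^{|\gamma|}$ if $\gamma<0$. Its function $\ell$ is constant. For $\gamma<0$ its endpoint is $0$, and we write $\alpha=1/|\gamma|$.

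**Lemma 9.** *If $D_n(r,M)\to0$, then $rpA(p)^2\to0$. If in addition $\gamma<0$, then $rpA(p)^\alpha\to0$.*

*Proof.* For bounded $M$ both claims follow from $rp\le M$. So let $M\to\infty$, and put $\vartheta=A(p/4)\ge A(p)/C_A^2$. Define $P_1$ by

$$q_1=q_0\ \text{ on }[p/2,1),\qquad q_1'=(1+\vartheta\mathbf 1_{(p/4,p/2)})\,q_0'.$$

The increments of $\ell$ in (2.2) vanish for $v\le p/4$ and are at most $\vartheta$ otherwise. Hence $P_1\in\mathcal P$.

Generate both samples from the same $N$ uniform variables, with $m=M$. The observed data agree unless more than $M$ of the uniforms fall below $p/2$, and this has probability tending to zero. So $D_n(r,M)\to0$ implies $\|P_0^{\otimes r}-P_1^{\otimes r}\|_{TV}\to0$. By (A.1), $rH^2(P_0,P_1)\to0$.

The probability $u_1=P_1(X>q_0(p/4))$ solves

$$(1+\vartheta)\int_{u_1}^{p/2}s^{-1-\gamma}ds=\int_{p/4}^{p/2}s^{-1-\gamma}ds.$$

Thus $p/4+c\vartheta p\le u_1\le p/2$, and

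$$H^2(P_0,P_1)\ge\big(\sqrt{u_1}-\sqrt{p/4}\big)^2\ge cp\vartheta^2.$$

For $\gamma<0$, we have $q_1=q_0+c\vartheta p^{1/\alpha}$ on $(0,p/4]$. For large $n$ it follows that $H^2(P_0,P_1)\ge P_1(X>0)=c^\alpha p\vartheta^\alpha$. □

**Lemma 10.** *If $\gamma<-1/2$ and $D_n(r,M)\to0$, then $rpM^{-\alpha/2}\to0$.*

*Proof.* Suppose that $rpM^{-\alpha/2}\ge b>0$ along a subsequence on which $M$ is constant or tends to infinity. Fix $c\in(0,1]$ and put $s=cp^{1/\alpha}M^{-1/2}$. Let $P_1\in\mathcal P$ now be the law of $(1+s)X+s$ for $X\sim P_0$. Then

$$P_1(X>0)\sim c^\alpha pM^{-\alpha/2}.$$

Take $m=M$ under both laws, and write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation. Consider maps $T$ whose error tends to zero. Let $\phi$ be the conditional probability, given the data, that the output contains a positive size. Then

$$\mathbb E_0\phi\to0,\qquad \liminf\mathbb E_1\phi\ge1-\exp(-bc^\alpha). \tag{A.9}$$

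We show that

$$\mathbb E_1[\phi\,\mathbf 1\{Y_0<0\}]\to0. \tag{A.10}$$

Given $Y_0=-y$ with $y>0$, the other $n$ values of $-X$ are i.i.d. on $(y,1)$. Their density is proportional to $x^{\alpha-1}$ under $P_0$, and to $x^{\alpha-1}(1+s/x)^{\alpha-1}$ under $P_1$. Fix $\zeta>0$ and let $\zeta p^{1/\alpha}\le y\le1/2$. Then $s/x\le1/\zeta$, so the factor $(1+s/x)^{\alpha-1}$ is bounded below and equals $1+O(s/x)$. Since $\alpha<2$, the $\chi^2$ divergence of the second density from the first is at most

$$C_\zeta s^2\int_y^1x^{\alpha-3}dx\le C_\zeta's^2p^{1-2/\alpha}\le C_\zeta'/n.$$

On this range of $Y_0$, the Cauchy–Schwarz inequality gives

$$\mathbb E_1[\phi\mid Y_0]\le e^{C_\zeta'/2}\,\mathbb E_0[\phi\mid Y_0]^{1/2}. \tag{A.11}$$

The right-hand side tends to zero in $\mathbb P_0$-probability.

To pass to $\mathbb P_1$, put

$$\xi=\sqrt M\Big\{-Y_0\Big(\frac{n+M}M\Big)^{1/\alpha}-1\Big\},$$

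so that $\{Y_0<0\}=\{\xi>-\sqrt M\}$. Under $\mathbb P_0$, $-Y_0=\{\Lambda/(n+\Lambda)\}^{1/\alpha}$. The convergence of densities noted after (A.3) shows that $\xi$ converges in total variation to a variable $\xi_\infty$. If $M\to\infty$, then $\xi_\infty\sim\mathcal N(0,\alpha^{-2})$. If $M$ is constant, then $\xi_\infty=\sqrt M\{(\Gamma_{M+1}/M)^{1/\alpha}-1\}$, which has a positive density on $(-\sqrt M,\infty)$.

Passing from $\mathbb P_0$ to $\mathbb P_1$ transforms $\xi$ by an affine map with slope tending to $1$ and intercept tending to $-c$. So under $\mathbb P_1$, $\xi$ converges in total variation to $\xi_\infty-c$. Consequently, events determined by $Y_0$ and contained in $\{Y_0<0\}$ have vanishing $\mathbb P_1$-probability whenever they have vanishing $\mathbb P_0$-probability. In addition,

$$\mathbb P_1(-Y_0>1/2)\to0,\qquad \lim_{\zeta\downarrow0}\limsup_n\mathbb P_1(0<-Y_0<\zeta p^{1/\alpha})=0.$$

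Together with (A.11), this proves (A.10).

Finally, $\mathbb P_1(Y_0\ge0)$ is the probability that a binomial variable with mean $\sim c^\alpha M^{1-\alpha/2}$ exceeds $M$. If $M\to\infty$, it tends to zero by Markov's inequality. If $M\ge1$ is constant, it is at most $c^{2\alpha}M^{2-\alpha}/2+o(1)$, which is below $1-\exp(-bc^\alpha)$ for small $c$. In both cases (A.10) contradicts (A.9). □

**Lemma 11.** *Let $M\to\infty$. Put $\Delta=p/8$ if $\gamma=-1$, and $\Delta=pA(p/4)/(8|1+\gamma|)$ otherwise. For large $n$ there are $P_2\in\mathcal P$ and $0\le m_0\le M-n\Delta$ such that the laws of the data under $(P_2,M)$ and $(P_0,m_0)$ are mutually contiguous. If $\gamma=-1$, then $P_2$ is uniform on $(-1,\Delta)$.*

*Proof.* For large $n$ we have $\Delta\le p/8$. Define

$$q_2(u)=q_0((1+\Delta)u-\Delta),\qquad u\ge p/4,$$

and continue $q_2$ to $(0,p/4)$ by keeping $\ell$ constant. On $[p/4,1)$,

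$$\ell(u)=\text{const}-(1+\gamma)\log(1+\Delta-\Delta/u).$$

Its total oscillation is at most $8|1+\gamma|\Delta/p\le A(p/4)$, so $P_2\in\mathcal P$.

Below $q_2(p/4)$ the distribution functions satisfy $F_0=(1+\Delta)F_2$. Under $(P_2,M)$, $Y_0$ lies in this region with probability tending to one. For such $Y_0$, the conditional law of the other data is the same as under $P_0$ with any $m$. It therefore suffices to compare the laws of $Y_0$.

Write $\Lambda_i=n\bar F_i(Y_0)/F_i(Y_0)$. In the same region, $\Lambda_0$ is a one-to-one function of $Y_0$ and

$$\Lambda_0=\frac{\Lambda_2-n\Delta}{1+\Delta}.$$

Take $m_0=\lfloor(M-n\Delta)/(1+\Delta)\rfloor$. By (A.3), $(\Lambda_0-m_0)/\sqrt M$ converges in total variation to $\mathcal N(0,1)$ under $(P_2,M)$. Under $(P_0,m_0)$ it converges in total variation to a centered normal law with variance $\lim m_0/M\in\{7/8,1\}$. The two limits are mutually absolutely continuous, which gives contiguity. □

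*Proof of Theorem 1, necessity.* For $\gamma\ge-1/2$, use Lemma 9. For $\gamma<-1/2$ with $\gamma\neq-1$, combine Lemmas 9 and 10.

Let $\gamma=-1$. If $M$ is bounded, Lemma 10 gives $rp\to0$. If $M\to\infty$, the output contains a positive size with vanishing probability under $(P_0,m_0)$. By Lemma 11 the same holds under $(P_2,M)$. Since $P_2(X>0)=\Delta/(1+\Delta)\sim p/8$, this forces $rp\to0$. □

*Proof of Theorem 3(c).* Suppose that two mutually contiguous sequences of laws have different numbers $m$ and $m'$ of missing values. No estimator has error $o_p(|m-m'|)$ under both, because the event that it is closer to $m$ than to $m'$ would have probability tending to one under the first and to zero under the second.

Apply this to $(P_0,M)$ and $(P_0,M-\lceil\sqrt M\rceil)$. The conditional laws given $Y_0$ agree. After a common standardization, the laws of $\Lambda$ converge in total variation to two normal laws if $M\to\infty$, and to two Gamma laws if $M$ is constant. The sequences are therefore mutually contiguous, and the error cannot be $o_p(\sqrt M)$.

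For bounded $M$ this proves both assertions. For $M\to\infty$, Lemma 11 shows in addition that the error cannot be $o_p(MA(p))$, and that it cannot be $o_p(M)$ when $\gamma=-1$. □
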